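# Diffusion Posteriors Learn Arbitrary Gaussian Mixtures in Wasserstein Distance in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical theory for diffusion models on a union of $k$-dimensional subspaces asks for about $\varepsilon^{-k}$ samples to reach Wasserstein error $\varepsilon$. Replaying the training set achieves the same rate. Gaussian components permit far fewer samples, but known algorithms for general Gaussian mixtures take time exponential in the number $M$ of components. We show that both exponential costs can be avoided. Every mixture of $M$ Gaussians in $\mathbb R^d$, with covariances of trace at most one and means of norm at most $R$, can be learned to $W_2$ error $\varepsilon$ in time $\mathrm{poly}(d,R)\,(M/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}$. Nothing is assumed about ranks, condition numbers, separation or weights, and no subspace is recovered. The algorithm samples the diffusion posterior at one noise level and then decodes a covariance matrix from a single training point by a convex program. The guarantee tolerates independent non-Gaussian noise and extends to arbitrary low-dimensional components under Gaussian noise. A statistical query lower bound shows that, in that model, the exponent of $M$ must grow polynomially in $1/\varepsilon$.

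## 1. Introduction

Diffusion models generate data by learning to undo Gaussian noise (Song et al., 2021). A leading explanation of their success in high dimension is that data split into modes, each of which varies in relatively few directions. Wu & Cai (2026a,b) formalize this by a union of $M$ subspaces of dimension at most $k$. For $W_1$ error $\varepsilon$, they state the sample requirement

$$n\asymp \varepsilon^{-k}, \tag{1}$$

up to logarithms and polynomial factors in $M$ and $d$. Their first estimator recovers the subspaces explicitly. The second is a global minimizer of a neural denoising loss, and they suggest that it captures the geometry without identifying it.

Two difficulties remain. First, (1) is the rate of the empirical measure, so it cannot distinguish a model that generalizes from one that repeats its training data. It is also prohibitive when $k$ is in the tens, as estimated for images (Pope et al., 2021). Second, no efficient way to find the global minimizer is known.

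**Going beyond the empirical measure.** The rate (1) is minimax optimal for arbitrary components, so any improvement needs structure inside the modes. The standard model is a mixture of low-rank Gaussians (Wang et al., 2024; Yang et al., 2026). Polynomially many samples then suffice (Ashtiani et al., 2020), and the obstacle is computation. Recovering the components, or learning the mixture in total variation, is hard for statistical query algorithms and under lattice assumptions (Diakonikolas et al., 2017; Bruna et al., 2021).

Wu and Cai's formulation asks for neither of these tasks. It raises a different question: can an efficient learner beat the empirical measure in Wasserstein distance, on every configuration of subspaces, without recovering them?

### 1.1. Main contribution

We answer this question for all Gaussian mixtures. Let

$$p^\star=\sum_{l=1}^M w_l\,\mathcal N(\mu_l,\Sigma_l),\qquad \operatorname{tr}\Sigma_l\le1,\quad \|\mu_l\|\le R.$$

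Theorem 3.2 gives an algorithm that outputs an explicit Gaussian mixture $\hat p$ with

$$\mathbb E\,W_2^2(\hat p,p^\star)\lesssim\varepsilon^2\qquad\text{in time}\qquad \mathrm{poly}(d,R)\,(M/\varepsilon)^{O(\varepsilon^{-10})}.$$

At each fixed accuracy, this is polynomial in the ambient dimension, the intrinsic dimension and the number of modes together. To our knowledge, it is the first polynomial-time approximation scheme for learning unrestricted Gaussian mixtures in Wasserstein distance.

The main ingredient is Proposition 3.1. It estimates the covariance of a Gaussian from one of its samples and an unlabeled pool, almost all of which may come from an arbitrary distribution.

We also treat arbitrary distributions on $k$-dimensional subspaces with mode-dependent Gaussian noise, obtaining an error bound with no noise floor (Corollary 3.4). Finally, Theorem 3.5 shows that statistical query algorithms have complexity at least $M^{\widetilde\Omega(\varepsilon^{-2/3})}$ on Gaussian mixtures.

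### 1.2. Related works

**Diffusion models on multi-modal data.** The guarantees of Wu & Cai (2026a,b) and Chakraborty et al. (2026) are exponential in the intrinsic dimension. Wang et al. (2024) relate diffusion training to subspace clustering for orthogonal low-rank Gaussians. Yang et al. (2026) study subspaces carrying Gaussian mixtures. Our proofs use none of these results.

**Algorithms for Gaussian mixtures.** For general covariances, Moitra & Valiant (2010) and Bakshi et al. (2022) run in polynomial time when $M$ is fixed. Chen et al. (2024) use score matching to obtain time $d^{\mathrm{poly}(M/\varepsilon)}$ for well-conditioned components. Faster algorithms need more structure. Examples are quasi-polynomial time for spherical components (Diakonikolas & Kane, 2020; Gatmiry et al., 2024), and polynomial time for separated spherical components (Liu & Li, 2022) or randomly perturbed parameters (Ge et al., 2015). These works recover parameters or control total variation. We ask for less, and this is what allows a polynomial bound on every instance.

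**Covariance estimation among outliers.** With inlier fraction $\alpha$, Ivkov & Kothari (2022) need time $d^{\mathrm{poly}(1/\alpha)}$. Diakonikolas et al. (2023) run in polynomial time with relative Frobenius error $\mathrm{poly}(1/\alpha)$. The error in Proposition 3.1 does not grow with $1/\alpha$.

**Sources of the techniques.** Representing one point through the others is the idea of sparse subspace clustering (Elhamifar & Vidal, 2013). Splitting a measure into posteriors under Gaussian noise is stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). Our curvature lemma is related to the identity of Stein (1981) between a fit and its degrees of freedom. The lower bound follows the hidden-direction method of Diakonikolas et al. (2017) and the correlation argument of Feldman et al. (2017). The new elements are the multi-scale program (5) and its analysis.

### 1.3. Notation and organization

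**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\otimes$ for the Kronecker product. Scalar functions act on symmetric matrices through their eigenvalues. The density of $\mathcal N(0,A)$ is $\varphi_A$. The constants $C,c$ and those hidden by $O(\cdot)$ and $\lesssim$ are absolute.

**Organization.** Section 2 sets up the problem and Section 3 states the results. Section 4 explains the proofs and states the main lemmas. Section 5 discusses limitations. The appendices contain the complete proofs.

## 2. Problem formulation

### 2.1. Preliminaries

**Diffusion posterior.** Up to scaling, the forward process at noise level $\gamma$ produces $Y=X+\sqrt\gamma Z$, with $X\sim p^\star$ and $Z\sim\mathcal N(0,I_d)$. The reverse process started from $Y$ samples the posterior $p^\star(\cdot\mid Y)$. Its empirical counterpart selects one point from a batch $X^{(1)},\dots,X^{(N)}$, with

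$$\mathbb P(\text{select }X^{(j)})\propto\exp\big(-\|Y-X^{(j)}\|^2/(2\gamma)\big). \tag{2}$$

These are the softmax weights of the empirical score.

**Computation.** Running time counts real arithmetic operations, elementary function evaluations, random draws and samples. A *statistical query* algorithm sees no samples. It submits functions $f:\mathbb R^d\to[-1,1]$ and receives $\mathbb E_{p^\star}f$ up to an adversarial error, bounded by the *tolerance*.

### 2.2. Assumptions

**Assumption 2.1 (Perturbed Gaussian mixture).** The target $p^\star$ is the law of

$$X=\mu_L+\Sigma_L^{1/2}G+\xi,$$

where $L\in\{1,\dots,M\}$ and $G\sim\mathcal N(0,I_d)$ is independent of $(L,\xi)$. For all $l$ we have $\Sigma_l\succeq0$, $\operatorname{tr}\Sigma_l\le1$ and $\|\mu_l\|\le R$, where $R\ge1$. The perturbation satisfies $\|\xi\|\le\eta$ and is otherwise arbitrary.

**Remark 2.2.** Taking $\eta=0$, $\mu_l=0$ and $\operatorname{rank}\Sigma_l\le k$ gives Gaussian components on any union of $k$-dimensional subspaces. The trace bound fixes the unit of length: errors are relative to the largest root-mean-square radius of a mode.

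## 3. Main results

### 3.1. Covariance decoding from a single sample

Fix $\delta\in(0,1/16]$ and $H\ge1$ with $e^H\ge\log(2d)$. Define

$$T=\lceil\delta^{-1}\log(2d)\rceil,\qquad b_t=\tfrac12\delta^2e^{-\delta t/2},\qquad \nu_t=b_t^2/H\qquad(0\le t\le T). \tag{3}$$

Sums over $t$ run from $1$ to $T$. Direct calculation gives

$$\sum_tb_t\le\delta,\qquad \delta T\le2\log(2d),\qquad \nu_T\le\delta/d,\qquad T/b_T\lesssim d/\delta^3. \tag{4}$$

Take the first $T$ columns of the Sylvester–Hadamard matrix of order $2^{\lceil\log_2T\rceil}$. Let $\mathcal S$ be the list of the resulting rows and their negatives. Then $|\mathcal S|\le4T$, and a uniform $\sigma\in\mathcal S$ is symmetric with $\mathbb E\sigma\sigma^\top=I_T$.

**The convex program.** Given points $x_1,\dots,x_n$, put $x_0=0$, and let $u$ be uniform on $\mathcal S\times\{0,\dots,n\}$. For a probability vector $a$ on this set, define

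$$m_t(a)=b_t^{-1}\,\mathbb E_{(\sigma,j)\sim a}[\sigma_tx_j].$$

For $y\in\mathbb R^d$ and $\theta>0$, consider

$$\begin{aligned}\Phi_\theta(y)=\min_{a,S}\quad&\delta\sum_t\|y-m_t(a)\|^2+\frac{2\delta}{H}\,\mathsf{KL}(a\|u)\\ \text{subject to}\quad&\mathbb E_a\big[\sigma\sigma^\top\otimes x_jx_j^\top\big]\preceq I_T\otimes S,\qquad\operatorname{tr}S\le\theta.\end{aligned} \tag{5}$$

The program reweights the pool to reproduce $y$ at all $T$ scales, under one common bound $S$ on second moments.

**Algorithm 1 (Covariance decoder).** The input is $y,x_1,\dots,x_n$.

1. Set $\theta=\delta\lceil\min(\|y\|^2,1)/\delta\rceil+C_1\delta$, and draw $s$ uniformly from $[0,1]$.
2. Find a feasible pair $(\hat a,\hat S)$ for (5), with target $\sqrt s\,y$, whose objective is within $\zeta_0$ of the minimum. Here $\zeta_0=\delta^3/\big(Hd^2T^2(1+\max_j\|x_j\|)^4\big)$.
3. Output $\hat\Gamma=\hat S+(2\delta/d)I$.

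The feasible set is bounded. It has an explicit interior point with inverse-polynomial slack: mix a small multiple of $u$ into the uniform law on $\mathcal S\times\{0\}$, and take $S=\theta I/(2d)$. The ellipsoid method therefore performs Step 2 in time polynomial in $n,d,T$ and $\log(1/\zeta_0)$ (Grötschel et al., 1988). We fix a deterministic implementation.

**Proposition 3.1.** *There are absolute constants $C_0,C_1$ for which the following holds. Let $P$ be the law of $\mu+\xi+g$, where $g\sim\mathcal N(0,\Gamma)$ and $\xi$ is centered and independent of $g$. Suppose that*

$$\operatorname{tr}\Gamma\le1,\qquad\|\Gamma\|\le\frac{\delta^5}{4H},\qquad\|\mu\|^2\le\delta,\qquad\|\xi\|^2\le\frac{4\delta}{\log(2d)}.$$

*Let $q$ be any probability measure with $q\ge e^{-H}P$. Draw $y\sim P$ and $x_1,\dots,x_n\sim q$ independently, with $n=\lceil d^3e^{C_0H/\delta^2}\rceil$. Then Algorithm 1 satisfies*

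$$\mathbb E\,\big\|\hat\Gamma^{1/2}-\Gamma^{1/2}\big\|_F^2\lesssim\delta.$$

The remaining mass of $q$ is unrestricted, and $\Gamma$ may have any condition number.

### 3.2. Learning in polynomial time

Given $\varepsilon\in(0,1/4]$, set

$$\delta=\varepsilon^2,\qquad H=\log\frac{M\log(8d)}{\delta^2},\qquad\gamma_0=\frac{\delta^5}{4H},\qquad A=Me^{4/\gamma_0}.$$

Take $n$ as in Proposition 3.1, $N=\lceil4n^2A/\delta^4\rceil$ and $K=\lceil R^4A/\delta^2\rceil$.

**Algorithm 2 (Mixture learner).** Draw $1/\gamma$ uniformly from $[1/\gamma_0,2/\gamma_0]$. For $i=1,\dots,K$, perform the following steps with fresh samples.

1. Take a training point $X$ and set $Y=X+\sqrt\gamma Z$.
2. Obtain $X'_1,\dots,X'_{2n}$ by applying (2) to $2n$ separate batches of size $N$.
3. Let $\hat m$ be the average of $X'_{n+1},\dots,X'_{2n}$. Let $\hat\mu_i$ be its projection onto the ball of radius $3$ around $X$.
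4. Let $\hat\Gamma_i$ be the output of Algorithm 1 on $y=X-\hat m$ and $x_j=X'_j-\hat m$, $j\le n$.

Output $\hat p=K^{-1}\sum_i\mathcal N(\hat\mu_i,\hat\Gamma_i)$.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\eta\sqrt{\log(2d)}\le\varepsilon\le1/4$. Then*

$$\mathbb E\,W_2^2(\hat p,p^\star)\lesssim\varepsilon^2.$$

*The sample size and expected running time of Algorithm 2 are at most $(dR)^{O(1)}(M/\varepsilon)^{O(\varepsilon^{-10})}$.*

The theorem has three consequences.

- *No curse of intrinsic dimension.* An isotropic Gaussian of trace one on a $k$-dimensional subspace gives mass at most $(Cr)^k$ to each ball of radius $r$. Any discrete measure within $W_1$ distance $\varepsilon$ of it therefore has at least $(c/\varepsilon)^k$ atoms. At fixed small accuracy, the empirical measure needs exponentially many samples in $k$, while Algorithm 2 needs polynomially many.

- *No subspace recovery.* The subspaces may intersect, be nested or nearly coincide. After rescaling, the theorem also covers the instances on which component recovery is known to be hard.

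- *Stability.* An independent perturbation of size $\eta$ permits accuracy of order $\eta\sqrt{\log(2d)}$.

**Remark 3.3.** The output is also a diffusion model with a closed-form score. At noise level $\tau$, this score is $\sum_i\pi_i(x)(\hat\Gamma_i+\tau I)^{-1}(\hat\mu_i-x)$, where $\pi_i(x)\propto\varphi_{\hat\Gamma_i+\tau I}(x-\hat\mu_i)$. It is a softmax-gated mixture of linear maps, and its exact reverse process generates $\hat p$.

### 3.3. Extension to near union-of-subspaces distributions

We next allow an arbitrary distribution inside each subspace.

**Corollary 3.4.** *Let $q^\star=\sum_{l=1}^Mw_l\,\rho_l*\mathcal N(0,\Sigma_l)$ with $\operatorname{tr}\Sigma_l\le1$. Suppose that each $\rho_l$ is supported in the ball of radius $R\ge1$ of an unknown subspace of dimension at most $k$, where $1\le k\le d$. For $\varepsilon\le1/4$, one can compute $\hat q$ with $W_2(\hat q,q^\star)\lesssim\varepsilon$, with probability at least $0.9$, in expected time*

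$$\big(M(dR/\varepsilon)^k\big)^{O(\varepsilon^{-10})}.$$

The bound stated by Wu & Cai (2026b) allows more general noise, but contains the term $d^{3/2}\sqrt\eta$ at noise size $\eta$. Here the noise may be as large as the signal and may have a different covariance in each mode. Any fixed accuracy is still reached in polynomial time when $k$ is fixed.

### 3.4. Dependence of the exponent on the accuracy

**Theorem 3.5.** *Let $\varepsilon$ be below an absolute constant and let $M\ge1/\varepsilon$. There is a dimension $d\le\varepsilon^{-1}\log M$ with the following property. Suppose that a statistical query algorithm attains $W_1$ error at most $\varepsilon$, with probability at least $1/2$, for every target in Assumption 2.1 with $\eta=0$ and $R=\sqrt d$. Then its number of queries or its inverse tolerance is at least*

$$M^{\,c\,\varepsilon^{-2/3}/\log(1/\varepsilon)}.$$

Algorithm 2 uses individual samples, so this theorem does not apply to it directly. It is evidence that an exponent polynomial in $1/\varepsilon$ is necessary.

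## 4. Analysis

**Proof sketch of Proposition 3.1.** Moving the mean of $\mathcal N(0,S)$ by $h$ costs $h^\top S^{-1}h/2$ in relative entropy. For a Gaussian pool, (5) thus behaves like a sum of ridge regressions, with value $y^\top F(S)y$, where

$$F(\lambda)=\delta\sum_t\frac{\nu_t}{\lambda+\nu_t}\approx\log\frac{\nu_0}{\lambda}.$$

Among matrices with the trace of $\Gamma$, the cross-entropy $-\operatorname{tr}(\Gamma\log S)$ is minimized at $S=\Gamma$.

The difficulty is that $S$ is fitted to $y$ and could overfit it. We resolve this by showing that the fitted matrix bounds the *curvature* of $\Phi_\theta$ from below. When $y$ is revealed in small independent increments, each increment is then charged against a matrix fitted before it was seen.

Let $S_\theta(z)=\hat S+(\delta/d)I$, where $\hat S$ is the solver's output for target $z$ and budget $\theta$.

**Lemma 4.1 (Curvature).** *Fix the pool and $\theta>0$. Let $y=v+g$, where $g\sim\mathcal N(0,\Gamma)$ and $v$ is bounded and independent of $g$. Then*

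$$\int_0^1\mathbb E\operatorname{tr}\big[\Gamma F(S_\theta(\sqrt s\,y))\big]\,\mathrm ds\le\mathbb E\,\Phi_\theta(y).$$

To bound the value from above, we tilt the inliers. All scales share one weight vector, so the entropy cost $H$ of selecting the inliers is paid only once.

**Lemma 4.2 (Value).** *There is an absolute constant $C_2$ such that, in the setting of Proposition 3.1, every fixed $\theta\ge\operatorname{tr}\Gamma+C_2\delta$ satisfies*

$$\mathbb E\,\Phi_\theta(y)\le\operatorname{tr}[\Gamma F(\Gamma)]+O(\delta).$$

*The expectation is over both $y$ and the pool.*

The two bounds can each be of order $\log d$, but the next lemma uses only their difference.

**Lemma 4.3 (Matrix comparison).** *Let $\Gamma$ be as in Proposition 3.1, $S\succeq0$ and $\hat\Gamma=S+(\delta/d)I$. Then*

$$\big\|\hat\Gamma^{1/2}-\Gamma^{1/2}\big\|_F^2\le\operatorname{tr}\big[\Gamma(F(S)-F(\Gamma))\big]+\operatorname{tr}\hat\Gamma-\operatorname{tr}\Gamma+2\delta.$$

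**Proof sketch of Theorem 3.2.** The decoder needs a nearly centered component with small operator norm. Conditioning on $Y$ provides both, for every mixture. Write $\bar m=\mathbb E[X\mid Y,L]$.

**Lemma 4.4 (Posterior).** *Under Assumption 2.1 with $\eta\le1/2$, the following hold.*

*(a) Given $(Y,L)$, we have $X=\bar m+\xi'+g$. Here $g\sim\mathcal N(0,\Gamma_L)$ with $\Gamma_l=\gamma\Sigma_l(\Sigma_l+\gamma I)^{-1}$, and $\xi'$ is centered, independent of $g$ and of norm at most $2\eta$.*

*(b) Let $\ell(\cdot\,;Y,L)$ be the density of $p^\star(\cdot\mid Y,L)$ with respect to $p^\star$. For an independent $X'\sim p^\star$, we have $\mathbb E\,\ell(X';Y,L)^2\le Me^{2/\gamma}$.*

*(c) If $1/\gamma$ is uniform on $[1/\gamma_0,2/\gamma_0]$, then $\mathbb E\|\bar m-\mathbb E[X\mid Y]\|^2\le2\gamma_0\log M$.*

Part (b) is used twice. It shows that (2) samples the posterior accurately, and that $K$ posteriors average to nearly $p^\star$.

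**Proof sketches of Corollary 3.4 and Theorem 3.5.** For the corollary, we smooth slightly and match moments locally to obtain a finite mixture. For the lower bound, we hide a quadrature rule for the Gaussian in a random subspace of dimension about $\log M/\log(1/\varepsilon)$.

## 5. Discussion

For Gaussian modes, the exponential dependence on intrinsic dimension can be removed in polynomial time, without identifying the subspaces. The training set supplies the coarse location of a generated point through the softmax weights (2). The finer variation is drawn afresh from a learned covariance.

The exponent $\varepsilon^{-10}$ is impractical and far from the lower bound $\varepsilon^{-2/3}$. The learner solves a convex program, and we do not show that gradient training of a score network achieves the same guarantee. The perturbation in Assumption 2.1 must also be independent of the Gaussian part. It remains open whether one can efficiently compete with the best $M$-component approximation of an arbitrary distribution.

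## A. Proof of Theorems and Propositions

### A.1. Proof of Theorem 3.2

Consider one iteration of Algorithm 2, and define

$$\mathcal E=\|\hat\mu_i-\bar m\|^2+\big\|\hat\Gamma_i^{1/2}-\Gamma_L^{1/2}\big\|_F^2.$$

Couple the Gaussian parts through one standard normal vector. By Lemma 4.4(a),

$$W_2^2\big(\mathcal N(\hat\mu_i,\hat\Gamma_i),\,p^\star(\cdot\mid Y,L)\big)\le\mathcal E+4\eta^2. \tag{6}$$

We always have $\|\hat\mu_i-X\|\le3$ and $\operatorname{tr}\hat\Gamma_i\lesssim1$. Hence $\mathcal E\lesssim1+\|X-\bar m\|^2$ and $\mathbb E\mathcal E^2\lesssim1$. By Cauchy–Schwarz, an event of probability $O(\delta^2)$ contributes $O(\delta)$ to $\mathbb E\mathcal E$. We discard a bounded number of such events below.

**Step 1: posterior sampling.** Let $\ell_Y=\mathbb E[\ell(\cdot\,;Y,L)\mid Y]$, which is the density of $p^\star(\cdot\mid Y)$ with respect to $p^\star$. The weights (2) are proportional to $\ell_Y(X^{(j)})$. Let $\bar\ell$ be the average of $\ell_Y$ over the batch. For every measurable set $B$,

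$$\left|\frac{\sum_j\ell_Y(X^{(j)})\mathbb 1_B(X^{(j)})}{N\bar\ell}-\frac{\sum_j\ell_Y(X^{(j)})\mathbb 1_B(X^{(j)})}{N}\right|\le|\bar\ell-1|.$$

Given $Y$, the two terms have expectations $\mathbb P(X'_1\in B\mid Y)$ and $p^\star(B\mid Y)$. Jensen's inequality and Lemma 4.4(b) give $\mathbb E|\bar\ell-1|\le\sqrt{A/N}$.

We can therefore couple $X'_1,\dots,X'_{2n}$ to exact posterior samples, with failure probability at most $2n\sqrt{A/N}\le\delta^2$. Given $(\gamma,Y)$, the exact samples are independent of each other and of $(X,L)$. We analyze the iteration with these samples.

**Step 2: hypotheses of the decoder.** The posterior probability of the true label is below $e^{-H}$ with probability at most $Me^{-H}\le\delta^2$.

Put $\mu=\bar m-\hat m$. Lemma 4.4(c) gives $\mathbb E\|\bar m-\mathbb E[X\mid Y]\|^2\le\delta^5$. Together with part (a), this also gives $\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le3$. Thus

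$$\mathbb E\|\mu\|^2\le\delta^5+3/n\lesssim\delta^5,$$

and $\|\mu\|^2\le\delta$ except with probability $O(\delta^4)$.

Condition on $(\gamma,Y,L,\hat m)$ outside these two events. By Lemma 4.4(a), $y=X-\hat m$ has a law $P$ of the form required by Proposition 3.1, with $\Gamma=\Gamma_L\preceq\gamma_0I$. The pool is independent of $y$, and its law dominates $e^{-H}P$. The proposition bounds the conditional mean of the second term of $\mathcal E$ by $O(\delta)$.

By Lemma C.1(a), $\|X-\bar m\|\le3$ except with probability $e^{-1/(2\gamma_0)}\le\delta^2$. On that event the projection in Step 3 of the algorithm gives $\|\hat\mu_i-\bar m\|\le\|\mu\|$. We conclude that $\mathbb E\mathcal E\lesssim\delta$.

**Step 3: averaging.** Let $\bar p=K^{-1}\sum_ip^\star(\cdot\mid Y_i,L_i)$. By (6) and joint convexity of $W_2^2$, we have $\mathbb EW_2^2(\hat p,\bar p)\lesssim\delta$.

Given $\gamma$, the density $\mathrm d\bar p/\mathrm dp^\star$ at almost every point is an average of $K$ independent variables of mean one. Lemmas C.1(b) and 4.4(b) yield

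$$\mathbb EW_2^2(\bar p,p^\star)\le2\,(\mathbb E\|X\|^4)^{1/2}\sqrt{A/K}\lesssim\delta.$$

The triangle inequality proves the error bound.

**Step 4: cost.** The algorithm uses $K(1+2nN)$ samples and solves $K$ programs. The solver's time depends polylogarithmically on the largest sample norm, which has Gaussian tails. The total expected cost is therefore $(dR)^{O(1)}e^{\beta H}$ with $\beta=C\varepsilon^{-10}$. Finally, $e^H=M\varepsilon^{-4}\log(8d)$ and $(\log 8d)^\beta\le8d\,\beta^\beta$, which gives the stated bound. ∎

### A.2. Proof of Proposition 3.1

Take $C_1=C_2+15$. We have $\|\mu+\xi\|^2\le14\delta$. Given $\xi$, the variable $\|y\|^2$ has mean $\operatorname{tr}\Gamma+\|\mu+\xi\|^2$ and variance $O(\|\Gamma\|)=O(\delta^5)$. Hence $|\|y\|^2-\operatorname{tr}\Gamma|\le15\delta$ except with probability $O(\delta^3)$.

On this event, $\theta$ belongs to a deterministic set $\Theta$ of at most $32$ values, all in

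$$[\operatorname{tr}\Gamma+C_2\delta,\ \operatorname{tr}\Gamma+(C_2+31)\delta].$$

Fix $\theta\in\Theta$, and let $\hat\Gamma_\theta=S_\theta(\sqrt s\,y)+(\delta/d)I$. Its trace is at most $\operatorname{tr}\Gamma+O(\delta)$. Apply Lemma 4.3, then Lemma 4.1 conditionally on the pool, and then Lemma 4.2:

$$\mathbb E\big\|\hat\Gamma_\theta^{1/2}-\Gamma^{1/2}\big\|_F^2\le\mathbb E\Phi_\theta(y)-\operatorname{tr}[\Gamma F(\Gamma)]+O(\delta)\lesssim\delta.$$

When the chosen budget lies in $\Theta$, the loss is at most the sum of these nonnegative losses over $\Theta$. Otherwise it is at most $\operatorname{tr}\hat\Gamma+\operatorname{tr}\Gamma\lesssim1$. ∎

### A.3. Proof of Corollary 3.4

Add independent $\mathcal N(0,\tau^2I)$ noise to every sample, with $\tau=\varepsilon/\sqrt d$. The new law $\tilde q$ satisfies $W_2(\tilde q,q^\star)\le\varepsilon$. We approximate it by local moment matching, as in Ghosal & van der Vaart (2001).

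Partition the support of each $\rho_l$ into at most $(3R/\tau)^k$ cells, each contained in a ball of radius $\tau$. By Lemma C.1(c), the conditional law on a cell can be replaced by one with at most $(m+1)^k$ atoms in that cell and the same moments up to degree $m$.

Translate and rescale the ball to the unit ball, and let $\Delta$ be the difference of the two conditional laws. Then

$$\|\Delta*\varphi_I\|_{L^1}^2\le\int\frac{(\Delta*\varphi_I)^2}{\varphi_I}=\iint e^{\langle v,v'\rangle}\,\mathrm d\Delta(v)\,\mathrm d\Delta(v')\le4\sum_{j>m}\frac1{j!}\lesssim4^{-m}.$$

Thus $\tilde q$ is within $O(2^{-m})$ in total variation of a Gaussian mixture $p'$ with at most $M'=M(3R/\tau)^k(m+1)^k$ components. By Lemma C.1(b), $W_2^2(\tilde q,p')\lesssim R^22^{-m/2}$.

The covariances of $p'$ have trace at most two, so Theorem 3.2 applies after rescaling by $1/\sqrt2$. Let $n'$ be its sample size, and take $m=\lceil(dR/\varepsilon)^C\log(2M)\rceil$. Since $(\log2M)^k\le2Mk^k$, we have $M'\le M^2(dR/\varepsilon)^{O(k)}$. For large enough $C$, the number $m$ exceeds any prescribed constant multiple of $\log(n'R/\varepsilon)$.

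Consequently $W_2(\tilde q,p')\le\varepsilon$, and $n'$ samples from the two laws can be coupled to agree with probability at least $0.99$. Theorem 3.2 and Markov's inequality complete the proof. ∎

### A.4. Proof of Theorem 3.5

Set $B=\lfloor c_1\varepsilon^{-2/3}\rfloor$, $r=\lfloor\log M/\log(4B)\rfloor\ge1$ and $d=Br$. The constant $c_1$ is chosen below. Taking $\varepsilon$ small makes $B$ as large as needed.

**The hidden distribution.** The Gauss–Hermite rule with $d$ nodes is supported in $[-2\sqrt d,2\sqrt d]$. It matches the Gaussian moments up to degree $2d-1$, and none of its even moments exceeds the Gaussian one. Its $r$-fold product therefore satisfies $\mathbb Ee^{\|v\|^2/4}\le2^{r/2}$.

By Lemma C.1(c), we can retain this expectation and all moments up to degree $d$ using at most $\binom{d+r}{r}+1\le(4B)^r\le M$ of the nodes. Let $v$ have the resulting law. Let $\rho$ be the law of $\sqrt{1-s^2}\,v+sZ$, with $Z\sim\mathcal N(0,I_r)$ and $s=c_2/B$.

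Then $\rho$ matches the Gaussian moments up to degree $d$. Put $\lambda=1-s^2$ and let $v'$ be an independent copy of $v$. A Gaussian integral gives

$$\int\frac{\rho^2}{\varphi_I}=(1-\lambda^2)^{-r/2}\,\mathbb E\exp\frac{2\lambda\langle v,v'\rangle-\lambda^2(\|v\|^2+\|v'\|^2)}{2(1-\lambda^2)}\le s^{-r}\big(\mathbb Ee^{\|v\|^2/4}\big)^2\le(2/s)^r.$$

**The family.** For $U\in\mathbb R^{d\times r}$ with orthonormal columns, let $P_U$ have law $\rho$ in the coordinates $U^\top x$ and an independent standard Gaussian on the orthogonal complement. After scaling by $d^{-1/2}$, it satisfies Assumption 2.1 with $\eta=0$ and $R=\sqrt d$.

For independent uniform $U,V$ and large $B$, concentration on the sphere and a net argument give $\mathbb P(\|U^\top V\|>1/2)\le e^{-cd}$. Hence there is a family of at least $e^{c_3d}$ such matrices with $\|U^\top V\|\le1/2$ for all distinct members.

**Separation.** Let $f(x)$ be the distance from $U^\top x$ to the set of component means of $\rho$. This function is $1$-Lipschitz, and $\mathbb E_{P_U}f\le s\sqrt r$.

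Under $P_V$, the vector $U^\top x$ has an independent Gaussian summand with covariance at least $\frac34I_r$. Thus

$$P_V(f\le4s\sqrt r)\le(4B)^r(Cs)^r\le\tfrac12$$

for small $c_2$, and $\mathbb E_{P_V}f\ge2s\sqrt r$. After scaling, distinct members are at $W_1$ distance at least $c_2B^{-3/2}$. This exceeds $2\varepsilon$ for small $c_1$.

**Queries.** Let $Q=e^{c_4d}$ with $c_4=\min(c_3,\log2)/5$. For large $B$ we have $(2/s)^r\le Q$ and $Q\ge6$.

In $L^2(\varphi_I)$, the function $f_U=P_U/\varphi_I-1$ has no Hermite component of degree at most $d$. The degree-$j$ components of $f_U$ and $f_V$ pair through $(U^\top V)^{\otimes j}$. Therefore

$$\|f_U\|^2\le Q,\qquad|\langle f_U,f_V\rangle|\le2^{-d}Q\le Q^{-4}\quad(U\ne V).$$

Suppose that a query's mean differs from its Gaussian mean by more than $1/Q$ for $J$ members. Summing the corresponding $f_U$ with signs and applying Cauchy–Schwarz gives $J^2/Q^2\le JQ+J^2Q^{-4}$. Hence $J\le2Q^3$.

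Let the oracle return the Gaussian mean whenever tolerance $1/Q$ allows it, and fix the algorithm's randomness. With at most $Q$ queries, all but $2Q^4$ members produce the same output. That output is accurate for at most one member. The success probability on a uniformly random member is thus at most $(2Q^4+1)/Q^5<1/2$. Since $d\gtrsim\varepsilon^{-2/3}\log M/\log(1/\varepsilon)$, the theorem follows. ∎

## B. Proof of Lemmas

### B.1. Proof of Lemma 4.1

Write $\Phi=\Phi_\theta$, and let $J(z,a)$ be the objective of (5) at target $z$. Call $a$ feasible if $(a,S)$ is feasible for some $S$. The feasible set is convex and $J$ is jointly convex, so $\Phi$ is convex. It is finite and nonnegative. It is also even, because $\sigma\mapsto-\sigma$ preserves the constraints and the entropy term and negates each $m_t$.

**Step 1: optimality.** Fix $z$, and let $a^*$ be the minimizer. Some feasible vector has full support, and $x\log x$ has slope $-\infty$ at zero. Hence $a^*$ has full support.

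For feasible $a$, put $\Delta_t=m_t(a)-m_t(a^*)$. Expanding $J$ at $a^*$ and dropping the nonnegative first-order term gives

$$J(z,a)\ge\Phi(z)+\delta\sum_t\|\Delta_t\|^2+\frac{2\delta}H\mathsf{KL}(a\|a^*). \tag{7}$$

For $a=\hat a$, Pinsker's inequality gives $\|\hat a-a^*\|_1\le\sqrt{H\zeta_0/\delta}$. By the choice of $\zeta_0$, the matrix $S=S_\theta(z)$ satisfies

$$\mathbb E_{a^*}\big[\sigma\sigma^\top\otimes x_jx_j^\top\big]\preceq I_T\otimes S. \tag{8}$$

**Step 2: local growth.** Let $r_z=\delta\sum_t(z-m_t(a^*))$. Expanding the squares and using (7), we obtain for every $h$

$$J(z+h,a)\ge\Phi(z)+2\langle r_z,h\rangle+\delta\sum_t\|h-\Delta_t\|^2+\frac{2\delta}H\mathsf{KL}(a\|a^*). \tag{9}$$

Put $\omega_t=\nu_t(S+\nu_tI)^{-1}h$ and $f(\sigma,j)=H\sum_tb_t^{-1}\sigma_t\langle\omega_t,x_j\rangle$. By the definition of $m_t$ and by (8),

$$\mathbb E_af-\mathbb E_{a^*}f=H\sum_t\langle\omega_t,\Delta_t\rangle,\qquad\mathbb E_{a^*}f^2\le H\sum_t\frac{\omega_t^\top S\omega_t}{\nu_t}.$$

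The variational formula for relative entropy gives $\mathsf{KL}(a\|a^*)\ge\mathbb E_af-\log\mathbb E_{a^*}e^f$. Taylor's theorem gives

$$\log\mathbb E_{a^*}e^f\le\mathbb E_{a^*}f+\tfrac12\mathbb E_{a^*}f^2+C\|f\|_\infty^3.$$

Since $\|\omega_t\|\le\|h\|$, it follows that

$$\frac{2\delta}H\mathsf{KL}(a\|a^*)\ge\delta\sum_t\Big(2\langle\omega_t,\Delta_t\rangle-\frac{\omega_t^\top S\omega_t}{\nu_t}\Big)-B_0\|h\|^3.$$

Here $B_0<\infty$ depends on the pool and the parameters, but not on $z$, $h$ or $a$.

We also have $\|h-\Delta_t\|^2\ge2\langle\omega_t,h-\Delta_t\rangle-\|\omega_t\|^2$. On inserting both bounds into (9), the terms in $\Delta_t$ cancel. What remains at scale $t$ is $\delta\nu_th^\top(S+\nu_tI)^{-1}h$. Minimizing over $a$ gives

$$\Phi(z+h)\ge\Phi(z)+2\langle r_z,h\rangle+h^\top F(S_\theta(z))h-B_0\|h\|^3. \tag{10}$$

**Step 3: Gaussian increments.** Define

$$\psi(s)=\mathbb E\Phi(\sqrt s\,y),\qquad\chi(s)=\mathbb E\operatorname{tr}\big[\Gamma F(S_\theta(\sqrt s\,y))\big].$$

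Let $\tau>0$. For fixed $v$, the map $\alpha\mapsto\mathbb E_g\Phi(\alpha v+\sqrt{s+\tau}\,g)$ is even and convex, so it is nondecreasing on $\alpha\ge0$. With $g'$ an independent copy of $g$, this fact and (10) give

$$\begin{aligned}\psi(s+\tau)&\ge\mathbb E\Phi(\sqrt s\,v+\sqrt{s+\tau}\,g)=\mathbb E\Phi(\sqrt s\,y+\sqrt\tau\,g')\\&\ge\psi(s)+\tau\chi(s)-B_0\tau^{3/2}\,\mathbb E\|g\|^3.\end{aligned}$$

Integrate over $s\in[0,1]$, divide by $\tau$, and let $\tau\to0$. The function $\psi$ is continuous, because $\Phi$ is continuous with at most quadratic growth. We obtain $\int_0^1\chi\le\psi(1)-\psi(0)\le\psi(1)$. ∎

### B.2. Proof of Lemma 4.2

Write $y=\mu+\xi+g$, and fix $g$ with $\|g\|\le2$. Put $D_t=\Gamma(\Gamma+\nu_tI)^{-1}$. For $\lambda>0$ we have

$$\sum_t\frac{\sqrt{\nu_t\lambda}}{\lambda+\nu_t}\le\sum_te^{-|\log(\nu_t/\lambda)|/2}\lesssim\frac1\delta. \tag{11}$$

Each summand on the left is at most one, so the sum of their squares obeys the same bound.

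**Step 1: a population solution.** Define

$$\pi(\sigma)=\frac{1+\sum_tb_t\sigma_t}{|\mathcal S|},\qquad h_\sigma=\frac{\sum_tb_t\sigma_tD_tg}{1+\sum_tb_t\sigma_t}.$$

By (4), $\pi$ is a probability vector with $|\mathcal S|\pi(\sigma)\in[1-\delta,1+\delta]$, and $\|h_\sigma\|\le1$. Let $P_\sigma$ be $P$ translated by $h_\sigma$. Draw $\sigma\sim\pi$ and $x\sim P_\sigma$. Orthogonality of the signs gives

$$b_t^{-1}\mathbb E[\sigma_tx]=\mu+D_tg. \tag{12}$$

Cauchy–Schwarz gives $h_\sigma h_\sigma^\top\preceq2\delta\sum_tb_tD_tgg^\top D_t$. Thus, for every $\sigma$,

$$\mathbb E_{P_\sigma}xx^\top\preceq S_1:=\Gamma+\mathbb E\xi\xi^\top+2\mu\mu^\top+4\delta\sum_tb_tD_tgg^\top D_t,\qquad\operatorname{tr}S_1\le\operatorname{tr}\Gamma+O(\delta). \tag{13}$$

The vector $h_\sigma$ lies in the range of $\Gamma$. Let $\kappa_\sigma=h_\sigma^\top\Gamma^+h_\sigma$, where $\Gamma^+$ is the pseudoinverse. By (11), $\kappa_\sigma\lesssim H/\delta^2$ for every $\sigma$. Orthogonality of the signs and (11) also give

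$$\frac\delta H\,\mathbb E_\pi\kappa_\sigma\le\frac{V}{1-\delta}\le V+O(\delta),\qquad V:=\delta\sum_t\nu_t\,g^\top\Gamma(\Gamma+\nu_tI)^{-2}g\lesssim1. \tag{14}$$

Let $W_\sigma=\mathrm dP_\sigma/\mathrm dq$. We have $\mathrm dP/\mathrm dq\le e^H$, and adding the independent vector $\xi$ cannot increase a divergence. The formulas for a Gaussian shift therefore give

$$\mathbb E_q[W_\sigma\log W_\sigma]\le H+\kappa_\sigma/2,\qquad\mathbb E_qW_\sigma^3\le e^{2H+3\kappa_\sigma}\le e^{CH/\delta^2}. \tag{15}$$

The relative entropy of $\pi$ from the uniform law is at most $\delta$. By (12), (14) and (15), the population version of the objective is at most $\Psi+O(\delta)$, where

$$\Psi=\delta\sum_t\|\xi+(I-D_t)g\|^2+V\ge0.$$

Now $\nu^2/(\lambda+\nu)^2+\nu\lambda/(\lambda+\nu)^2=\nu/(\lambda+\nu)$. Averaging over unrestricted $g$ and $\xi$ therefore gives

$$\mathbb E\Psi=\operatorname{tr}[\Gamma F(\Gamma)]+\delta T\,\mathbb E\|\xi\|^2\le\operatorname{tr}[\Gamma F(\Gamma)]+8\delta. \tag{16}$$

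**Step 2: passing to the pool.** Define $a(\sigma,0)=0$ and

$$a(\sigma,j)=\pi(\sigma)\frac{W_\sigma(x_j)}{\sum_{i=1}^nW_\sigma(x_i)},\qquad1\le j\le n.$$

Consider the four functions $W_\sigma$, $W_\sigma x$, $W_\sigma xx^\top$ and $W_\sigma\log W_\sigma$. Each has second moment at most $e^{CH/\delta^2}$ under $q$, in Euclidean or Frobenius norm. This follows from (15), from $(W\log W)^2\le1+W^3$, and from

$$\mathbb E_q\big[W_\sigma^2(1+\|x\|)^4\big]\le(\mathbb E_qW_\sigma^3)^{1/2}\big(\mathbb E_{P_\sigma}(1+\|x\|)^8\big)^{1/2}.$$

Put $\zeta=\delta^3/d$. By Chebyshev's inequality, all $4|\mathcal S|$ pool averages are within $\zeta$ of their means, except with probability at most

$$\frac{16T\,e^{CH/\delta^2}}{n\zeta^2}\le e^{-H/\delta},$$

provided $C_0$ is large. When they are, the following bounds hold.

- Each conditional second moment given $\sigma$ is at most $S_1+C\zeta I$. Since $\mathbb E_\pi\sigma\sigma^\top\preceq(1+\delta)I_T$, the matrix constraint holds with $S=(1+\delta)(S_1+C\zeta I)$. By (13), its trace is at most $\operatorname{tr}\Gamma+C_2\delta$ for an absolute $C_2$. So $a$ is feasible.
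- Each $m_t(a)$ is within $C\zeta/b_T\lesssim1/T$ of (12), by (4). The residuals are bounded, so the quadratic part of the objective changes by $O(\delta)$.
- The relative entropy changes by $O(\zeta H/\delta^2+1/n)$, where $1/n$ accounts for the extra atom $x_0$. This changes the objective by $O(\delta)$.

Hence $\Phi_\theta(y)\le\Psi+O(\delta)$ on this event.

**Step 3: the exceptional event.** By Lemma C.1(a), the probability that $\|g\|>2$ or that Step 2 fails is at most $2e^{-H/\delta}$. The uniform law on $\mathcal S\times\{0\}$ is always feasible, so

$$\Phi_\theta(y)\le\delta T\|y\|^2+\frac{2\delta}H\log(n+1)\lesssim e^H(1+\|y\|^2)+\frac1\delta.$$

By Cauchy–Schwarz, the exceptional event contributes at most $Ce^{-H/(2\delta)}(e^H+1/\delta)\lesssim\delta$. Combining this with (16) proves the lemma. ∎

### B.3. Proof of Lemma 4.3

The value $F(\lambda)$ is a right Riemann sum, with step $\delta$, of $x\mapsto\nu_0e^{-x}/(\lambda+\nu_0e^{-x})$ on $[0,\delta T]$. This function is nonincreasing with values in $[0,1]$. Hence

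$$\log\frac{\lambda+\nu_0}{\lambda+\nu_T}-\delta\le F(\lambda)\le\log\frac{\lambda+\nu_0}{\lambda+\nu_T}.$$

We have $\nu_T\le\delta/d$, $\|\Gamma\|\le\delta\nu_0$ and $\operatorname{tr}\Gamma\le1$. With the convention $0\log0=0$, it follows that

$$\operatorname{tr}\big[\Gamma(F(S)-F(\Gamma))\big]\ge\operatorname{tr}\big[\Gamma\log\Gamma-\Gamma\log\hat\Gamma\big]-2\delta.$$

For $\alpha\ge0$ and $\beta>0$, the inequality $\log x\le x-1$ gives

$$\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2.$$

Let $(\alpha_i,e_i)$ and $(\beta_j,e'_j)$ be orthonormal eigenpairs of $\Gamma$ and $\hat\Gamma$. Summing the scalar inequality with weights $\langle e_i,e'_j\rangle^2$ yields

$$\operatorname{tr}\big[\Gamma\log\Gamma-\Gamma\log\hat\Gamma\big]-\operatorname{tr}\Gamma+\operatorname{tr}\hat\Gamma\ge\big\|\hat\Gamma^{1/2}-\Gamma^{1/2}\big\|_F^2.$$

The two matrix inequalities prove the claim. ∎

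### B.4. Proof of Lemma 4.4

**(a)** Condition on $L=l$, and put $D=\Sigma_l(\Sigma_l+\gamma I)^{-1}$ and $G_l=\Sigma_l^{1/2}G$. The vector $g=G_l-D(G_l+\sqrt\gamma Z)$ has law $\mathcal N(0,\Gamma_l)$. It is independent of $(\xi,G_l+\sqrt\gamma Z)$, and hence of $(\xi,Y)$. Moreover,

$$X=\mu_l+D(Y-\mu_l)+(I-D)\xi+g.$$

Take $\xi'=(I-D)(\xi-\mathbb E[\xi\mid Y,L])$.

**(b)** Let $w_l=\mathbb P(L=l)$. Given $L=l$, let $p_l$ be the law of $X$ and $f_l$ the density of $Y$. Then

$$\ell(x;y,l)=\frac{\mathrm dp_l}{\mathrm dp^\star}(x)\,\frac{\varphi_{\gamma I}(y-x)}{f_l(y)},\qquad\frac{\mathrm dp_l}{\mathrm dp^\star}\le\frac1{w_l}.$$

Let $\xi,\tilde\xi$ be independent copies of the perturbation given $L=l$. We use $\varphi_{\gamma I}^2=(4\pi\gamma)^{-d/2}\varphi_{\gamma I/2}$, and apply Jensen's inequality to $1/f_l$. This gives

$$\begin{aligned}\mathbb E\ell^2&\le\sum_l(4\pi\gamma)^{-d/2}\,\mathbb E\int\frac{\varphi_{\Sigma_l+\gamma I/2}(y-\xi)}{\varphi_{\Sigma_l+\gamma I}(y-\tilde\xi)}\,\mathrm dy\\&=\sum_l\det(I+\Sigma_l/\gamma)\,\mathbb E\,e^{\|\xi-\tilde\xi\|^2/\gamma}.\end{aligned}$$

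The equality is a product of one-dimensional Gaussian integrals in an eigenbasis of $\Sigma_l$. Both factors in the last summand are at most $e^{1/\gamma}$.

**(c)** Since $L\to X\to Y$ is a Markov chain,

$$I(X;Y)-I(X;Y\mid L)=I(L;Y)\in[0,\log M].$$

Apply Lemma C.1(d) to $p^\star$ and to each $p_l$. The derivative of this difference with respect to $1/\gamma$ is

$$\tfrac12\mathbb E\|X-\mathbb E[X\mid Y]\|^2-\tfrac12\mathbb E\|X-\bar m\|^2=\tfrac12\mathbb E\|\bar m-\mathbb E[X\mid Y]\|^2.$$

Integrating over an interval of length $1/\gamma_0$ proves the claim. ∎

## C. Auxiliary Lemmas

**Lemma C.1 (Standard facts).**

*(a) Gaussian concentration.* If $g\sim\mathcal N(0,\Gamma)$ and $\operatorname{tr}\Gamma\le1$, then $\mathbb P(\|g\|>2)\le e^{-1/(2\|\Gamma\|)}$.

*(b) Weighted total variation* (Villani, 2009, Theorem 6.15). For probability measures $P,Q$ on $\mathbb R^d$,
$$W_2^2(P,Q)\le2\int\|x\|^2\,\mathrm d|P-Q|.$$

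*(c) Tchakaloff's theorem* (Bayer & Teichmann, 2006). Let a probability measure be concentrated on a measurable set $B$. Consider a $D$-dimensional space of integrable functions that contains the constants. Some probability measure with at most $D$ atoms in $B$ has the same integrals on this space.

*(d) The I-MMSE identity* (Guo et al., 2005). If $\mathbb E\|X\|^2<\infty$ and $Y_s=X+s^{-1/2}Z$ with $Z$ an independent standard Gaussian, then for $s>0$,
$$\frac{\mathrm d}{\mathrm ds}I(X;Y_s)=\frac12\,\mathbb E\|X-\mathbb E[X\mid Y_s]\|^2.$$
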